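\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}[section]
\newtheorem{aprop}{Proposition}[section]
\newcommand{\T}{\mathcal{T}}

\title{Hyperbolic Diffusion Distance Recovers the Tree Metric:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many datasets are organized by a hierarchy that is never observed directly. Lin, Coifman, Mishne, and Talmon introduced the hyperbolic diffusion distance for such data. Their main theorem states that, for $0<\alpha<\frac12$, it is equivalent to the power $2\alpha$ of the hidden tree distance. We give a short proof for this whole range. The main step is a calculus inequality: on a tree, a bounded nonnegative function with bounded Laplacian has a Lipschitz square root. Together with a tail estimate, it replaces the Gaussian upper, lower, and gradient bounds on which the original argument rests. Every heat kernel estimate that we use is proved here.
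\end{abstract}

\section{Introduction}\label{sec:intro}

Trees are a common model for data in language, biology, and network science, and hyperbolic spaces represent them with low distortion \citep{sarkar,nickel}. Often, however, the tree is unknown. For this situation, \citet{lin} combined hyperbolic geometry with diffusion geometry \citep{coifman} and defined the \emph{hyperbolic diffusion distance} (HDD). Their main theorem says that HDD is equivalent to a power of the tree distance. The construction was later used to learn tree-Wasserstein distances \citep{lin25}.

The original proof adapts the analysis of multi-scale $L^1$ distances by \citet{leeb}. It has six propositions, a corollary, and six lemmas that are stated without proof. Three of these lemmas are pointwise Gaussian estimates: an upper bound, a lower bound, and a gradient bound for the heat kernel. Such estimates on trees are substantial results \citep{kumagai,bcy}. Another route is now available through \citet[Theorem 8.2]{by}, who prove a Li--Yau inequality on trees with locally linear volume growth. Their results yield stronger estimates than those needed here, but the proof passes through the parabolic Harnack inequality.

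In this paper, we prove the theorem without any of these tools. The argument has three steps. First, comparison with a hyperbolic cosine shows that heat stays near its source. Second, one integration by parts shows that the square root of the heat kernel is Lipschitz. Third, these two facts bound the Hellinger distance between heat kernels at each time. The upper bound on HDD is then a geometric series, and the lower bound is a single term.

The ingredients have classical origins. Splitting the dyadic sum at the scale of the distance is due to \citet{leeb} and is also used by \citet{lin}. The square-root inequality is a tree version of an inequality of \citet{glaeser}, which \citet{linirenberg} extended to the Euclidean Laplacian. We prove it with the logarithmic test function of \citet{moser}. A related interior Lipschitz estimate on trees is \citet[Lemma 4.9]{bcy}. Exponential barriers and the passage from a Sobolev inequality to a uniform kernel bound are standard; for uniform bounds on metric trees, see \citet{frank}.

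We make two contributions. First, we obtain the theorem for the heat kernel of a tree directly from a volume bound, with no kernel regularity assumed. Second, we show that the same summation applies when the regularity conditions of \citet{lin} are taken as hypotheses instead.

\section{Background}\label{sec:background}

\paragraph{Metric Trees.}
A metric tree $\T$ is a connected graph without cycles whose edges are intervals, with finitely many edges meeting each bounded set. We denote by $d=d_\T$ the path distance, by $[x,y]$ the path from $x$ to $y$, and by $B(x,r)$ the open ball. Integrals are taken with respect to the length measure $\mu$. The space $W^{1,2}$ consists of the continuous $f\in L^2$ that are absolutely continuous on edges and have $f'\in L^2$.

\paragraph{Heat Kernel.}
The Laplacian $\Delta$ is the self-adjoint operator on $L^2$ defined by $\int(\Delta f)h=-\int f'h'$ for $h\in W^{1,2}$. It acts as $f''$ on each edge. Functions in its domain satisfy the Kirchhoff condition: the outgoing derivatives at each vertex sum to zero. The heat kernel $a_t(x,u)$ is the kernel of $A_t=e^{t\Delta}$. It is continuous, symmetric, and nonnegative.

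\paragraph{Hellinger Distance.}
For probability densities $p$ and $q$, we have $\|\sqrt p-\sqrt q\|_2^2\le\|p-q\|_1\le2$. We write
\[
H_t(x,y)=\bigl\|\sqrt{a_t(x,\cdot)}-\sqrt{a_t(y,\cdot)}\bigr\|_2 .
\]
The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$. Two distances are \emph{equivalent} if each is $\lesssim$ the other.

\section{Problem Formulation}\label{sec:formulation}

The hidden space is a metric tree $\T$ such that, for some $V\ge1$,
\begin{equation}\label{eq:V}
\mu(B(x,r))\le Vre^{Vr}\qquad\text{for all }x\in\T,\ r>0.
\end{equation}
We enlarge $V$ so that also $\mu(\T)\ge1/V$. \citet{lin} assume $\mu(B(x,r))\lesssim r^\nu$, where $\nu$ is the dimension. A metric tree has $\nu=1$, so Eq.~\eqref{eq:V} is weaker. It holds for every finite tree, and for every infinite tree with bounded degrees and edge lengths bounded below. Other measures and dimensions are covered by Proposition~\ref{prop:regular}.

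Like \citet{lin}, we use the conservation property $\int a_t(x,u)\,du=1$. It is no extra restriction, since at most exponential volume growth implies it \citep[Theorem 4]{sturm}.

The data are the first $n$ terms of a sequence of distinct points $x_1,x_2,\ldots\in\T$. From them one builds an $n\times n$ diffusion operator $\mathbf P$. The goal is to recover $d(x_i,x_j)$ from $\mathbf P$.

\section{Hyperbolic Diffusion Distance}\label{sec:hdd}

We recall the construction of \citet{lin}. Let $\phi_i^k=\mathbf P^{2^{-k}}e_i$, and let $\varphi_i^k$ be its entrywise square root. At scale $k$, the point $x_i$ is sent to $(\varphi_i^k,2^{k\alpha-2})$ in the half-space $\mathbb H^{n+1}$. Adding the hyperbolic distances over the scales gives
\[
d_{\mathrm{HDD}}(i,j)=\sum_{k=0}^K2\sinh^{-1}\bigl(2^{1-k\alpha}\|\varphi_i^k-\varphi_j^k\|_2\bigr).
\]
Its continuous counterpart, in which $K=\infty$ is allowed, is
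\[
D_K(x,y)=\sum_{k=0}^K2\sinh^{-1}\bigl(2^{1-k\alpha}H_{2^{-k}}(x,y)\bigr).
\]

\citet{lin} assume that $\mathbf P^t$ approximates the heat kernel pointwise, and then argue only with the continuous distance. To compare a vector with a density, we state their assumption in terms of histograms.

\begin{assumption}\label{ass}
Each $\phi_i^k$ is a probability vector. For every $n$ there are disjoint cells $Q_1,\ldots,Q_n\subset\T$ of finite positive measure such that, for fixed $i$ and $k$, the histogram $p_i^k=\sum_l\phi_i^k(l)\mathbf 1_{Q_l}/\mu(Q_l)$ converges almost everywhere to $a_{2^{-k}}(x_i,\cdot)$ as $n\to\infty$.
\end{assumption}

\section{Theoretical Justification}\label{sec:theory}

By time $t$, heat has traveled a distance of about $\sqrt t$. Two points are therefore distinguished at the times $t\lesssim d^2$. The largest such time has weight about $d^{2\alpha}$ and dominates the sum. To state the result, put $\delta(x,y)=\min\{1,d(x,y)\}$.

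\begin{theorem}[\citealp{lin}, Theorem 1]\label{thm}
Let $0<\alpha<\frac12$. There are $c,C>0$, depending only on $\alpha$ and $V$, such that for all $x,y\in\T$,
\begin{equation}\label{eq:main}
C^{-1}\delta(x,y)^{2\alpha}\le D_K(x,y)\le C\,\delta(x,y)^{2\alpha}
\qquad\text{whenever }2^{-K}\le c\,\delta(x,y)^2 .
\end{equation}
Under Assumption~\ref{ass}, the same holds for $d_{\mathrm{HDD}}$ on any fixed finite set of data points, once $n$ is sufficiently large.
\end{theorem}

On a bounded tree, $\delta$ is equivalent to $d_\T$. Hence HDD is equivalent to $d_\T^{2\alpha}$ for sufficiently large $K$ and $n$. On an unbounded tree the threshold is necessary, because $D_\infty$ is bounded; it also appears in \citet[Proposition C.4]{lin}.

The proof, in Appendix~\ref{app:proof}, uses two properties of the kernel for $0<t\le1$. The first is an \emph{upper bound} with an exponent $\theta>2\alpha$:
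\begin{equation}\tag{U}\label{U}
H_t(x,y)\lesssim\bigl(d(x,y)/\sqrt t\bigr)^\theta\qquad\text{if }d(x,y)\le\sqrt t .
\end{equation}
The second is a \emph{lower bound} with a constant $0<c<1$:
\begin{equation}\tag{L}\label{L}
H_t(x,y)\ge c\qquad\text{if }t\le c\,\delta(x,y)^2 .
\end{equation}

The original theorem can also be read conditionally, as a statement about any kernel that satisfies three regularity conditions. The next result covers that reading. It is not used for Theorem~\ref{thm}. The conditions and the proof are in Appendix~\ref{app:regular}.

\begin{proposition}\label{prop:regular}
On any geodesic space, the regularity conditions of \citet{lin}, with the heat scaling $\beta=2$ and H\"older exponent $\Theta$, imply \eqref{U} with $\theta=\Theta$ and \eqref{L}. The conclusions of Theorem~\ref{thm} then hold for $0<\alpha<\Theta/2$, with constants depending on $\alpha$, the space, and the kernel. The value $\Theta=1$ gives the range $0<\alpha<\frac12$.
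\end{proposition}

Three remarks are in order. First, $K$ must grow as the points approach each other. For fixed $K$, \eqref{U} gives $D_K=O(d^\theta)=o(d^{2\alpha})$ as $d\to0$.

Second, the square root in $H_t$ is the real difficulty. An $L^1$ estimate of order $d/\sqrt t$ gives only $\theta=\frac12$, and so only $\alpha<\frac14$. \citet[Proposition C.5]{lin} treat the square root through the inequality $|\sqrt{h(x)}-\sqrt{h(y)}|^2\le\sup|h'|\,d(x,y)^2$. This fails for $h(s)=s$, $x=\epsilon$, $y=4\epsilon$ when $\epsilon<\frac19$. Lemma~\ref{lem:sqrt} uses the second derivative instead.

Third, the graph embedding setting needs no approximation. Let $\mathbf P^t=e^{-t\mathbf L}$, where $\mathbf L$ is the graph Laplacian of a tree with unit edges and degrees at most $m$, and use counting measure. Then \eqref{U} is trivial, since distinct nodes have $d\ge1$. For $t\le1/(4m)$ we have $\mathbf P^t(i,i)\ge1-mt\ge\frac34$, which gives \eqref{L}. Thus Proposition~\ref{prop:sum} applies to $d_{\mathrm{HDD}}$ itself.

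\section{Conclusion}

The recovery theorem of \citet{lin} follows from two elementary properties of heat flow on a tree: the kernel has small tails, and its square root is Lipschitz. Both come from a volume bound. As a result, the constants are uniform over all trees with the same $V$, whatever their size or depth.

\appendix

\section{Additional Background}\label{app:background}

We use the weak maximum principle in the following form. Let $\psi\ge0$ be Lipschitz, with $\psi'$ compactly supported, and let $\kappa>0$. If $\int(\psi'h'+\kappa^2\psi h)\ge0$ for all nonnegative $h\in W^{1,2}$, then
\begin{equation}\label{eq:max}
A_t\psi\le e^{\kappa^2t}\psi .
\end{equation}
For completeness, here is the usual argument. Take $f\in L^2$ with $0\le f\le\psi$, and set $v=e^{-\kappa^2t}A_tf$ and $h=(v-\psi)_+\in W^{1,2}$. Then
\[
\tfrac12\partial_t\|h\|_2^2=-\int(v'h'+\kappa^2vh)\le-\int(h'^2+\kappa^2h^2)\le0 .
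\]
Since $\|h\|_2\to0$ as $t\to0$, we get $h=0$. Now let $f$ increase to $\psi$.

\section{Theoretical Analysis -- Proof of Theorem~\ref{thm}}\label{app:proof}

We first sum over the scales, assuming \eqref{U} and \eqref{L}. We then verify these two properties on a tree. Throughout, $0<t\le1$.

\subsection{Hierarchical Metric}

\begin{aprop}\label{prop:sum}
If \eqref{U} and \eqref{L} hold and $0<2\alpha<\theta$, then Eq.~\eqref{eq:main} holds.
\end{aprop}

\begin{proof}
We may assume $x\ne y$. Since $z/2\le\sinh^{-1}z\le z$ on $[0,2\sqrt2]$, the term of $D_K$ with $t=2^{-k}$ lies between $2t^\alpha H_t$ and $4t^\alpha H_t$. Use $H_t\le\sqrt2$ when $t\le\delta^2$. When $\delta^2<t\le1$, we have $d=\delta$, and \eqref{U} applies. Summing over dyadic $t$,
\[
D_K\lesssim\sum_{t\le\delta^2}t^\alpha+\delta^\theta\sum_{t>\delta^2}t^{\alpha-\theta/2}\lesssim\delta^{2\alpha}.
\]
The largest dyadic $t\le c\delta^2$ occurs in $D_K$, because $2^{-K}\le c\delta^2$. By \eqref{L}, its term is at least $2c(c\delta^2/2)^\alpha$.
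\end{proof}

\subsection{Heat Kernel on Trees}

In this subsection, implied constants depend only on $V$ and, where it appears, on $\theta$. We begin with the tail estimate.

\begin{alemma}\label{lem:tail}
For all $x\in\T$ and $\lambda>0$, the mass of $a_t(x,\cdot)$ outside $B(x,\lambda\sqrt t)$ is at most $4Ve^{V\lambda-\lambda^2/16}$.
\end{alemma}

\begin{proof}
Let $d(x,z)=\rho>0$ and $\kappa=\rho/(2t)$. Define $\psi=\cosh(\kappa\,d(x,\cdot))$ on $[x,z]$, and extend it continuously with $\psi'=0$ off this path. For nonnegative $h\in W^{1,2}$,
\[
\int\psi'h'=\kappa\sinh(\kappa\rho)\,h(z)-\kappa^2\int_{[x,z]}\psi h\ \ge\ -\kappa^2\int\psi h .
\]
So Eq.~\eqref{eq:max} gives $A_t\psi(x)\le e^{\kappa^2t}$. On the branch $\{u:z\in[x,u]\}$ we have $\psi=\cosh(\kappa\rho)$. The mass of this branch is therefore at most $2e^{\kappa^2t-\kappa\rho}=2e^{-\rho^2/(4t)}$.

Let $R=\lambda\sqrt t$, and let $N(\rho)$ count the points at distance $\rho$ from $x$. Since $\int_0^RN(\rho)\,d\rho=\mu(B(x,R))\le VRe^{V\lambda}$, some $\rho\in[R/2,R]$ has $N(\rho)\le2Ve^{V\lambda}$. The corresponding branches cover $\T\setminus B(x,R)$, and each has mass at most $2e^{-\lambda^2/16}$.
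\end{proof}

Next comes the square-root inequality, which does not involve the heat kernel.

\begin{alemma}\label{lem:sqrt}
Let $f$ be in the domain of $\Delta$, with $0\le f\le M$ and $\Delta f\le M$ for some $M>0$. Then $\sqrt f$ is Lipschitz with constant $2Ve^V\sqrt M$.
\end{alemma}

\begin{proof}
Let $x$ be an interior point of an edge with $f'(x)\ne0$. Then $f(x)>0$, so $r=\sqrt{f(x)/M}$ lies in $(0,1]$. Orient all edges away from $x$, and let $S$ be the component of $\T\setminus\{x\}$ on whose side $f'(x)<0$. On $S$, put
\[
w=\frac{f'}{f+Mr^2},\qquad \chi=\Bigl(1-\frac{d(x,\cdot)}r\Bigr)_+ .
\]
Since $f''\le M$, we have $w'\le r^{-2}-w^2$. Hence, almost everywhere,
\[
(\chi^2w)'\le r^{-2}\chi^2+2\chi\chi'w-\chi^2w^2\le r^{-2}\chi^2+\chi'^2\le2r^{-2}\,\mathbf 1_{B(x,r)} .
\]
Integrate over $S$. The vertex terms vanish by the Kirchhoff condition, and only the term at $x$ remains:
\[
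\frac{|f'(x)|}{2f(x)}=-w(x)\le\frac{2\mu(B(x,r))}{r^2}\le\frac{2Ve^V}{r}.
\]
Thus $|f'|\le4Ve^V\sqrt{Mf}$ on every edge. For $\eta>0$ this gives $|(\sqrt{f+\eta})'|\le2Ve^V\sqrt M$. Integrate along paths and let $\eta\to0$.
\end{proof}

\begin{alemma}\label{lem:lip}
For all $x,y,u\in\T$, we have $\bigl|\sqrt{a_t(x,u)}-\sqrt{a_t(y,u)}\bigr|\lesssim t^{-3/4}d(x,y)$.
\end{alemma}

\begin{proof}
For $g\in W^{1,2}$, integrating $(g^2)'$ along paths gives
\[
\|g\|_\infty^2\le\inf g^2+2\|g\|_2\|g'\|_2\le V\|g\|_2^2+2\|g\|_2\|g'\|_2 .
\]
Let $s=t/3$. The spectral theorem gives $\|A_s\|_{2\to2}\le1$ and $\|\Delta A_s\|_{2\to2}\le1/s$. For $h\in L^2$, it follows that $\|(A_sh)'\|_2^2=-\langle\Delta A_sh,A_sh\rangle\le\|h\|_2^2/s$. Therefore $\|A_s\|_{2\to\infty}\lesssim s^{-1/4}$, and by duality $\|a_s(\cdot,u)\|_2\lesssim s^{-1/4}$.

Now $f=a_t(\cdot,u)$ satisfies $f=A_sA_s\,a_s(\cdot,u)$ and $\Delta f=A_s(\Delta A_s)\,a_s(\cdot,u)$. So $f\lesssim t^{-1/2}$ and $|\Delta f|\lesssim t^{-3/2}$. Apply Lemma~\ref{lem:sqrt} with $M$ a constant multiple of $t^{-3/2}$.
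\end{proof}

\begin{aprop}\label{prop:tree}
The heat kernel of $\T$ satisfies \eqref{L}, and it satisfies \eqref{U} for every $0<\theta<1$.
\end{aprop}

\begin{proof}
For \eqref{L}, fix $\lambda$ so that the bound in Lemma~\ref{lem:tail} is at most $\frac14$. If $d(x,y)\ge2\lambda\sqrt t$, then $B(x,\lambda\sqrt t)$ has mass at least $\frac34$ under $a_t(x,\cdot)$ and at most $\frac14$ under $a_t(y,\cdot)$. The triangle inequality in $L^2$ of this ball gives $H_t(x,y)\ge\sqrt{3/4}-\sqrt{1/4}>\frac13$.

For \eqref{U}, let $\epsilon=d(x,y)/\sqrt t\in(0,1]$ and now take $\lambda=1+\sqrt{32\log(1/\epsilon)}$. The ball $B=B(x,2\lambda\sqrt t)$ contains the balls of radius $\lambda\sqrt t$ about $x$ and $y$. On $B$, use Lemma~\ref{lem:lip}. Off $B$, use $(\sqrt p-\sqrt q)^2\le p+q$ and Lemma~\ref{lem:tail}. This gives
\[
H_t(x,y)^2\lesssim\mu(B)\,\frac{\epsilon^2}{\sqrt t}+e^{V\lambda-\lambda^2/16}
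\overset{(a)}{\lesssim}\lambda e^{2V\lambda}\epsilon^2
\overset{(b)}{\lesssim}\epsilon^{2\theta}.
\]
Step (a) uses Eq.~\eqref{eq:V} and $e^{-\lambda^2/16}\le\epsilon^2$. Step (b) holds because $\lambda e^{2V\lambda}$ grows more slowly than every positive power of $1/\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Take $\theta=\alpha+\frac12$, so that $2\alpha<\theta<1$. Propositions~\ref{prop:sum} and~\ref{prop:tree} give Eq.~\eqref{eq:main}.

For the discrete statement, note that $\|\varphi_i^k-\varphi_j^k\|_2=\|(p_i^k)^{1/2}-(p_j^k)^{1/2}\|_2$. Since $\sinh^{-1}$ is $1$-Lipschitz, for every $K$,
\[
|d_{\mathrm{HDD}}(i,j)-D_K(x_i,x_j)|\le4\sum_{l\in\{i,j\}}\ \sum_{k\ge0}2^{-k\alpha}\,\bigl\|p_l^k-a_{2^{-k}}(x_l,\cdot)\bigr\|_1^{1/2}.
\]
Each $L^1$ norm is at most $2$ and tends to $0$ as $n\to\infty$, by Assumption~\ref{ass} and Scheff\'e's lemma. So the right side tends to $0$. For large $n$ it is below $\delta(x_i,x_j)^{2\alpha}/(2C)$ for each of the finitely many pairs $i\ne j$ considered. Replacing $C$ by $2C$ completes the proof.
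\end{proof}

\section{Regularity Conditions -- Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Here $(\T,d)$ is any geodesic space with more than one point, and $\mu(B(x,r))\lesssim r^\nu$ for some $\nu>0$. The kernels $a_t(x,\cdot)$ are probability densities that satisfy the semigroup identity. Write $b_t=\sqrt{a_t}$ and $r=\sqrt t\le1$. With $\beta=2$, the conditions of \citet[Appendix C.2]{lin} give
\begin{align}
b_t(x,u)&\le r^{-3\nu/2}f_1\bigl(d(x,u)/r\bigr),\tag{R1}\label{R1}\\
b_t(x,x)&\gtrsim r^{-\nu/2},\tag{R2}\label{R2}\\
|b_t(x,u)-b_t(y,u)|^2&\le\bigl(d(x,y)/r\bigr)^{2\Theta}r^{-\nu}f_1\bigl(d(x,u)/r\bigr)\quad\text{if }d(x,y)\le r.\tag{R3}\label{R3}
\end{align}
The function $f_1:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\int_1^\infty\tau^{3\nu+\gamma-1}f_1(\tau)\,d\tau<\infty$ for all $\gamma<2$. Condition \eqref{R2} is the diagonal case of their lower bound. The prefactor in \eqref{R1} is larger than the one in \eqref{R2}, so the two cannot be compared directly at scale $r$. We use \eqref{R3} to bridge this gap.

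\begin{proof}
The hypotheses on $f_1$ give $f_1(\tau)\lesssim(1+\tau)^{-q}$ for some $q>\max\{2,3\nu\}$. Integrating \eqref{R3} in $u$ over dyadic annuli about $x$ gives \eqref{U} with $\theta=\Theta$.

For \eqref{L}, fix three points at mutual distances at least $2\rho>0$. Given $x\ne y$, one of the three, $z$, is at distance at least $\rho$ from both. By symmetry, assume $d(y,z)\le d(x,z)$. Put
\[
F_t=r^{\nu/2}b_t(\cdot,x),\qquad\sigma(s)=\sum_{j\ge0}f_1(\max\{j,s\})^{1/2}.
\]
Then $\sigma(0)<\infty$ and $\sigma(s)\to0$ as $s\to\infty$. Also, $F_t(z)\lesssim r^{2\nu}$ by \eqref{R1}.

Apply \eqref{R3} in steps of length $r$ along geodesics from $x$. This gives $|F_t-F_t(x)|\le\sigma(0)$, so $\sup F_t\le F_t(z)+2\sigma(0)\lesssim1$. On a geodesic from $y$ to $z$, the point at distance $s$ from $y$ is at distance at least $\max\{s,d(x,y)-s\}\ge\max\{s,d(x,y)/2\}$ from $x$. The same steps along this geodesic give
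\[
F_t(y)\le F_t(z)+\sigma\bigl(d(x,y)/(2r)\bigr).
\]
The right side tends to $0$ uniformly as $r/\delta(x,y)\to0$. By \eqref{R2}, we get $F_{2t}(x)-F_{2t}(y)\gtrsim1$ when $t\le c\,\delta(x,y)^2$ and $c$ is small.

Finally, the semigroup identity reads $b_{2t}(v,x)=\|b_t(v,\cdot)\,b_t(\cdot,x)\|_2$. The triangle inequality gives
\[
1\lesssim F_{2t}(x)-F_{2t}(y)\le2^{\nu/4}H_t(x,y)\sup F_t\lesssim H_t(x,y),
\]
which is \eqref{L}. Proposition~\ref{prop:sum} and the discrete step in the proof of Theorem~\ref{thm} now apply unchanged.
\end{proof}

\end{document}
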